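\documentclass[a4paper,10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\newcommand{\vEU}{v_{\text{EU28}}}
\newcommand{\dist}{\Vert pop-pop'\Vert_1}

\begin{document}

\title[Dimension of the Lisbon voting rules: a proof by hand]{Dimension of the Lisbon voting rules in the EU Council: a proof by hand for the 2014 populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurz and Napel showed that the voting system of the Council of the European Union, with 28 members and the populations of 2014, has dimension between 7 and 13\,368 and Boolean dimension 3. We give a short proof that needs no computer. Capping and deleting population weights represents the system by eight weighted games. The lower bound 7 comes down to six sums of populations, and it survives changes of the population shares of up to $0.95\%$ in $\ell_1$-distance. For the 2014 figures, an additional argument with a 5-cycle recovers the recent result that the dimension is exactly 8.
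\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}
\noindent
Suppose that a committee votes ``yes'' or ``no'' on a proposal. Its decision rule is a \emph{weighted game} if the members can be given weights so that a proposal passes precisely when its supporters reach some quota. Other monotone rules require several such tests to be passed at once, and the least number of tests that will do is the rule's \emph{dimension} \cite{TZ93}. This number tends to be small for actual institutions. It is 3 for the Legislative Council of Hong Kong \cite{CN14} and for the Council of the European Union (EU Council) under the Treaty of Nice \cite{F04}.

The Treaty of Lisbon asks for the support of (i) 55\% of the member states, which (ii) have 65\% of the EU's population; but (iii) a proposal that is opposed by at most three states passes in any case. Let $\vEU$ denote this rule for the 28 members and the vector $pop$ of population shares of 2014. The main result of Kurz and Napel \cite{KN16} is that the dimension of $\vEU$ lies between 7 and 13\,368, with the lower bound persisting within $\ell_1$-distance $0.68\%$ of $pop$. They also show that the Boolean dimension is 3 within distance $2.19\%$. Their dimension bounds come from a clique search in a graph on 4\,533 coalitions and from large-scale linear and integer programming.

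Both bounds have since been sharpened. Chen, Cheung and Ng \cite{CCN19} constructed a representation by 24 weighted games. Kober and Weltge \cite{KW21} raised the lower bound to 8, using 15 coalitions, trades for dozens of pairs and five triples of them, and a list of the 21 maximal independent sets of the resulting hypergraph. Ley, Merkert and Strautz \cite{LMS26} closed the gap with eight weighted games, which were found by integer programming and branch-and-bound and are verified by computer.

We prove the following from scratch.

\begin{theorem}
Let $v$ be the Lisbon rule for 28 states with a vector $pop'$ of population shares.
\begin{enumerate}
\item[(a)] If $\dist\le 0.95\%$ then $v$ has dimension at least $7$.
\item[(b)] If $\dist\le 1.75\%$ and all shares are positive then $v$ has dimension at most $8$.
\item[(c)] If $\dist\le 4\%$ then $v$ has Boolean dimension $3$.
\item[(d)] If $pop'=pop$ then $v$ has dimension exactly $8$.
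\end{enumerate}
\end{theorem}

Parts (a)--(c) contain the results of Kurz and Napel quoted above.\footnote{The journal version of \cite{KN16} states the radius $0.95\%$, but with an incorrect certificate; the corrected arXiv version has $0.68\%$. Part (a) shows that the original claim is true.} Part (d) is due to \cite{KW21} and \cite{LMS26} and is not needed for the other parts. We include it because the same tools yield it quickly.

The main simplification concerns the upper bound. Once two opponents of a proposal are fixed, provisions (ii) and (iii) merge into a single weighted test. Four pairs of large states and three leftover cases then account for every blocking minority of fewer than 13 states. So the eight games are given by formulas, and no coalitions are enumerated. For the lower bound we keep the method of pairwise trades from \cite{F04,KN16}, but choose the coalitions so that one inequality replaces the pair-by-pair computations.

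\section{Notation and definitions}
\noindent
We follow \cite{TZ99,KN16}. A \emph{simple game} on a finite set $N$ of \emph{players} is a monotone map $v\colon 2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. A \emph{coalition} $S\subseteq N$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. Write $w(S)=\sum_{i\in S}w_i$. The game is \emph{weighted} if there are weights $w_i\ge 0$ and a quota $q>0$ such that $S$ wins iff $w(S)\ge q$.

The intersection $u\wedge u'$ and the union $u\vee u'$ of two games are their pointwise minimum and maximum. The \emph{dimension} of $v$ is the least number of weighted games with intersection $v$, and the \emph{co-dimension} is the least number with union $v$. The \emph{Boolean dimension} is the least number of occurrences of weighted games in a formula for $v$ built from $\wedge$ and $\vee$.

It is convenient to look at the ``no''-votes throughout. A coalition $B$ \emph{blocks} if $N\setminus B$ loses. Putting $t=w(N)-q$, we see that a game is weighted iff there are weights $w_i\ge0$ and a threshold $0\le t<w(N)$ with
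\[
  B\text{ blocks}\iff w(B)>t.
\]
A coalition blocks in an intersection of games iff it blocks in at least one of them. It blocks in a union iff it blocks in all of them.

\section{Lisbon voting rules in terms of blocking coalitions}
\noindent
Let $N=\{1,\dots,28\}$ and let $p_1>\dots>p_{28}$ be the populations in Table~\ref{table_pop}, measured in millions. Put
\[
  P=p(N)=507.416607\qquad\text{and}\qquad Q=0.35\,P=177.5958\ldots
\]

\begin{table}[t]
\begin{center}
\setlength\tabcolsep{4pt}
\begin{tabular}{rlrp{8pt}rlr}
\hline
$i$ & Member state & $p_i$ && $i$ & Member state & $p_i$\\
\hline
 1 & Germany        & 80.780\,000 && 15 & Austria    & 8.507\,786\\
 2 & France         & 65.856\,609 && 16 & Bulgaria   & 7.245\,677\\
 3 & United Kingdom & 64.308\,261 && 17 & Denmark    & 5.627\,235\\
 4 & Italy          & 60.782\,668 && 18 & Finland    & 5.451\,270\\
 5 & Spain          & 46.507\,760 && 19 & Slovakia   & 5.415\,949\\
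 6 & Poland         & 38.495\,659 && 20 & Ireland    & 4.604\,029\\
 7 & Romania        & 19.942\,642 && 21 & Croatia    & 4.246\,700\\
 8 & Netherlands    & 16.829\,289 && 22 & Lithuania  & 2.943\,472\\
 9 & Belgium        & 11.203\,992 && 23 & Slovenia   & 2.061\,085\\
10 & Greece         & 10.992\,589 && 24 & Latvia     & 2.001\,468\\
11 & Czech Republic & 10.512\,419 && 25 & Estonia    & 1.315\,819\\
12 & Portugal       & 10.427\,301 && 26 & Cyprus     & 0.858\,000\\
13 & Hungary        &  9.879\,000 && 27 & Luxembourg & 0.549\,680\\
14 & Sweden         &  9.644\,864 && 28 & Malta      & 0.425\,384\\
\hline
\end{tabular}
\medskip
\caption{Populations in millions on 1 January 2014 (Eurostat figures as given in \cite{KN16})}
\label{table_pop}
\end{center}
\end{table}

Thus $pop=p/P$. From now on $pop'$ is a non-negative vector with sum 1, we set $p'=P\cdot pop'$, and $v$ is the Lisbon rule for $p'$. That is, $v=(v_1\wedge v_2)\vee v_3$, where $S$ wins in the weighted games $v_1$, $v_2$, $v_3$ iff $|S|\ge16$, $p'(S)\ge0.65\,P$, $|S|\ge25$, respectively. Taking complements gives
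\begin{equation}\label{eq_block}
  B\text{ blocks in }v\iff |B|\ge13\quad\text{or}\quad\big(\,|B|\ge4\text{ and }p'(B)>Q\,\big).
\end{equation}
In particular, the coalition $Z=\{16,\dots,28\}$ blocks, although $p(Z)<42.75$.

The entries of $p'-p$ sum to zero, so its positive and negative parts each make up half of its $\ell_1$-norm. Hence
\begin{equation}\label{eq_delta}
  |p'(S)-p(S)|\le\delta:=\tfrac{P}{2}\,\dist\qquad\text{for all }S\subseteq N.
\end{equation}

\section{Weightedness and bounding strategy}
\noindent
The upper bound rests on the next lemma. Its proof uses the familiar device of capping the coefficients of a 0--1 inequality, here at a level just too low for a single player to exceed the threshold.

\begin{lemma}\label{lemma_cap}
Let all entries of $p'$ be positive, and let $a\ne b$ be players with $p'_a+p'_b<Q$. Then there is a weighted game $u_{a,b}$ in which $B$ blocks iff $a,b\in B$, $|B|\ge4$ and $p'(B)>Q$.
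\end{lemma}

\begin{proof}
Let $r=Q-p'_a-p'_b>0$ and set
\[
  w_a=w_b=P,\qquad w_i=\min\{p'_i,r\}\ \text{ for } i\ne a,b,\qquad t=2P+r.
\]
If $B$ misses $a$ or $b$ then $w(B)\le 2P<t$. Otherwise let $A=B\setminus\{a,b\}$. We have to show that $w(A)>r$ iff $|A|\ge2$ and $p'(A)>r$. If $|A|\le1$ then $w(A)\le r$. If $|A|\ge2$ then either no weight in $A$ was capped, so that $w(A)=p'(A)$, or some weight in $A$ equals $r$, so that $p'(A)\ge w(A)>r$.
\end{proof}

Lower bounds come from 2-trades \cite{TZ99}. Write $B+B'=C+D$ if each player lies in equally many of the two coalitions on either side. We say that two blocking coalitions $B,B'$ \emph{conflict} if $B+B'=C+D$ for some non-blocking $C,D$. Likewise, two non-blocking coalitions $B,B'$ conflict if this holds for some blocking $C,D$. The following is used for cliques in \cite{KN16} and, in a hypergraph form, in \cite{KW21}.

\begin{observation}\label{obs_color}
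If $v$ has dimension $k$, its blocking coalitions can be colored with $k$ colors so that conflicting ones get different colors. The same holds for the co-dimension and the non-blocking coalitions.
\end{observation}

\begin{proof}
Let $v=u_1\wedge\dots\wedge u_k$ with weighted $u_l$, and color each blocking coalition by some $u_l$ in which it blocks. Non-blocking coalitions of $v$ block in no $u_l$. So a conflict between two coalitions of color $u_l$ gives the contradiction $2t<w(B)+w(B')=w(C)+w(D)\le2t$ for the weights and threshold of $u_l$. For unions, exchange ``blocking'' and ``non-blocking''; the chain becomes $2t\ge w(B)+w(B')=w(C)+w(D)>2t$.
\end{proof}

We need two kinds of trades. In terms of ``yes''-votes, the first kind appears in \cite{KN16} and the second is spelled out in \cite{KW21}.

\begin{lemma}\label{lemma_trades}
Let $B$ and $B'$ block in $v$.
\begin{enumerate}
\item[(a)] Suppose that $|B|+|B'|\le15$ and that a three-element set $C$ satisfies $B\cap B'\subseteq C\subseteq B\cup B'$ and $p(B)+p(B')-p(C)\le Q-\delta$. Then $B$ and $B'$ conflict.
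\item[(b)] Suppose that $|B|\le11$, $p(B)\le200$, $\delta\le20$, and that $B$ contains a player $a\le4$. Then $B$ and $Z$ conflict.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $D=(B\cap B')\cup((B\cup B')\setminus C)$ we have $B+B'=C+D$. Hence $|D|\le12$ and $p(D)\le Q-\delta$. By \eqref{eq_block} and \eqref{eq_delta}, neither $C$ nor $D$ blocks.

(b) Move $a$ from $B$ to $Z$, and two players of $Z\setminus B$ from $Z$ to $B$. The new coalitions have at most 12 members. Their populations under $p$ are at most $200-60+2\cdot8=156$ and $43+81=124$, both below $Q-\delta$. So neither blocks.
\end{proof}

Call $B\cap\{1,\dots,6\}$ the \emph{core} of $B$. A suitable set $C$ can be read off from the cores.

\begin{lemma}\label{lemma_cores}
Let $B$ and $B'$ be blocking coalitions of $v$ with $|B|+|B'|\le15$ whose cores are among
\[
  \{1,2\},\ \{1,3\},\ \{1,4\},\ \{1,3,5\},\ \{1,4,6\},\ \{1,5,6\},\ \{2,3,6\},\ \{2,4,5\},\ \{3,4\}.
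\]
Suppose that they share at most one player, and none outside their cores. If $p(B)+p(B')\le362.72-\delta$ then $B$ and $B'$ conflict.
\end{lemma}

\begin{proof}
As $362.72-185.13<Q$, it suffices to find a set $C$ for Lemma~\ref{lemma_trades}(a) with $p(C)>185.13$.

If player 6 is shared, one core is $\{2,3,6\}$ and the other contains 1. Take $C=\{1,2,6\}$, with $p(C)=185.132\ldots$

If neither core contains 1, they are two of the last three in the list. Take $C=\{2,3,4\}$, with $p(C)>190$.

In the remaining case, note that each core has at least two players in $\{1,\dots,5\}$, so $B\cup B'$ has at least three. Let $C$ consist of three of these, including 1 and the shared player if there is one. Then $p(C)\ge p(\{1,4,5\})>188$.
\end{proof}

\section{Bounds for the dimension of $\vEU$}
\noindent
We start with the lower bound. The six coalitions below have the same cores as the complements of the 6-clique in \cite{KN16}. Their other members are chosen to make the six populations almost equal.

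\begin{proposition}\label{prop_seven}
If $\dist\le0.95\%$ then $v$ has dimension at least $7$.
\end{proposition}

\begin{proof}
Here $\delta<2.411$. Consider the following coalitions.
\[
\begin{array}{llc}
\hline
\text{core} & \text{other members} & \text{population } p\\
\hline
1,2   & 8,9,19      & 180.085\,839\\
1,3   & 7,11,20     & 180.147\,351\\
1,4   & 12,13,14,15 & 180.021\,619\\
1,5,6 & 10,22,28    & 180.144\,864\\
2,3,6 & 16,21       & 180.152\,906\\
2,4,5 & 17,25       & 180.090\,091\\
\hline
\end{array}
\]
All of them block, since $Q+\delta<180.01$. Two cores share at most one player, no player occurs twice in the second column, and
\[
  2\cdot180.153<362.72-2.411.
\]
So any two of them conflict by Lemma~\ref{lemma_cores}. Each conflicts with $Z$ by Lemma~\ref{lemma_trades}(b). Hence seven colors are needed in Observation~\ref{obs_color}.
\end{proof}

The upper bound uses only Lemma~\ref{lemma_cap}.

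\begin{proposition}\label{prop_upper}
If $\dist\le1.75\%$ and all entries of $pop'$ are positive then $v$ has dimension at most $8$.
\end{proposition}

\begin{proof}
Here $\delta<4.44$, so $p(S)\le173.15$ implies $p'(S)<Q$. As $p_1+p_2<147$, Lemma~\ref{lemma_cap} applies to every pair of players. For $X=\{2,3,4\}$, $\{1,2\}$, $\{1,3\}$ let $u^X$ be the weighted game in which $B$ blocks iff $p'(B\setminus X)>Q$; it gives weight 0 to the players in $X$. We claim that
\begin{equation}\label{eq_eight}
  v=v_1\wedge u_{1,2}\wedge u_{1,3}\wedge u_{1,4}\wedge u_{2,3}\wedge u^{\{2,3,4\}}\wedge u^{\{1,2\}}\wedge u^{\{1,3\}}.
\end{equation}

A coalition that blocks in $v_1$ or in some $u_{a,b}$ blocks in $v$ by \eqref{eq_block}. The three largest states outside $X$ are $\{1,5,6\}$, $\{3,4,5\}$ and $\{2,4,5\}$, respectively, with populations $165.78\ldots$, $171.59\ldots$ and $173.14\ldots$ under $p$. So a coalition that blocks in $u^X$ has at least four members, and it blocks in $v$ too.

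Conversely, let $B$ block in $v$. If $|B|\ge13$ it blocks in $v_1$, so assume $|B|\ge4$ and $p'(B)>Q$. If $B$ contains $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ or $\{2,3\}$, it blocks in the corresponding $u_{a,b}$. Otherwise, either $1\in B$ and $B$ is disjoint from $\{2,3,4\}$, or $1\notin B$ and $B$ is disjoint from $\{1,2\}$ or from $\{1,3\}$. Then $B$ blocks in the corresponding $u^X$.
\end{proof}

This completes the proof of the dimension bounds of \cite{KN16}, with 8 in place of 13\,368. To decide between 7 and 8 for the 2014 figures, we replace part of the clique by an odd cycle.

\begin{proposition}[cf.\ \cite{KW21,LMS26}]\label{prop_eight}
The dimension of $\vEU$ is exactly $8$.
\end{proposition}

\begin{proof}
Now $\delta=0$, and the following coalitions block.
\[
\begin{array}{lllc}
\hline
 & \text{core} & \text{other members} & \text{population } p\\
\hline
A_1 & 1,2   & 14,\dots,17 & 177.662\,171\\
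A_2 & 2,3,6 & 19,20       & 178.680\,507\\
A_3 & 2,4,5 & 18          & 178.598\,307\\
A_4 & 3,4   & 9,\dots,13  & 178.106\,230\\
\hline
R_1 & 1,5,6 & 21,\dots,25 & 178.351\,963\\
R_2 & 1,3   & 7,8         & 181.860\,192\\
R_3 & 1,4,6 & 27          & 180.608\,007\\
R_4 & 1,3,5 & 28          & 192.021\,405\\
R_5 & 1,4   & 7,8         & 178.334\,599\\
\hline
\end{array}
\]
All nine conflict with $Z$ by Lemma~\ref{lemma_trades}(b). We claim that each $A_i$ conflicts with the other eight, and that neighbors on the cycle $R_1R_2R_3R_4R_5R_1$ conflict. In each of these pairs the sizes add up to at most 15, at most one player is shared, and none is shared outside the cores.

Pairs without $R_4$ are covered by Lemma~\ref{lemma_cores}, because $181.87+180.61<362.72$. For the pairs with $R_4$ we use Lemma~\ref{lemma_trades}(a). Take $C=\{1,2,3\}$ for the partners $A_1,A_2$ and $C=\{1,3,4\}$ for $A_4,R_3,R_5$; then $p(C)>205$, and $193+181-205<Q$. For $A_3$ take $C=\{1,2,5\}$; then $p(R_4)+p(A_3)-p(C)=177.475\ldots<Q$.

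Thus $Z,A_1,\dots,A_4$ need five colors, and the 5-cycle needs three further ones. Observation~\ref{obs_color} and Proposition~\ref{prop_upper} finish the proof.
\end{proof}

The Boolean dimension also requires a bound on the co-dimension. The next statement is Proposition~3 of \cite{KN16}; we obtain all its trades at once from the Fano plane.

\begin{proposition}\label{prop_codim}
If $\dist\le5\%$ then $v$ has co-dimension at least $7$.
\end{proposition}

\begin{proof}
Here $Q-\delta>164.9$ and $Q+\delta<190.3$. Take a Fano plane on $F=\{19,\dots,25\}\subseteq Z$, that is, seven three-element lines any two of which meet in exactly one point. Match the lines with the seven pairs $K\subseteq\{1,\dots,5\}$ other than $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, so that the line of $\{2,3\}$ contains 19. Let $L_K$ be the line of $K$ and put $E_K=K\cup(Z\setminus L_K)$.

We have $p(K)-p(L_K)\le130.17-8.73$ for $K=\{2,3\}$, and $p(K)-p(L_K)\le127.29-5.37$ for the other pairs. So $p(E_K)<122+42.75<Q-\delta$. As $|E_K|=12$, no $E_K$ blocks.

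For $K\ne K'$ pick $a\in K'\setminus K$. Then $E_K+E_{K'}=C+D$ with
\[
  C=K\cup\{a\}\cup\big(Z\setminus(L_K\cup L_{K'})\big),\qquad
  D=(K'\setminus\{a\})\cup\big(Z\setminus(L_K\cap L_{K'})\big).
\]
Both block, since $|D|=13$, $|C|=11$ and $p(C)\ge p(\{3,4,5\})+p(Z\setminus F)>171.5+20.1>Q+\delta$. So the seven coalitions $E_K$ conflict pairwise, and Observation~\ref{obs_color} applies.
\end{proof}

\begin{corollary}\label{cor_boolean}
If $\dist\le4\%$ then $v$ has dimension at least $3$ and Boolean dimension exactly $3$.
\end{corollary}

\begin{proof}
Here $Q-\delta>167$ and $Q+\delta<188$. The disjoint coalitions $\{1,4,5,28\}$ and $\{2,3,6,7\}$ have populations between $188.4$ and $188.7$, so they block. They conflict by Lemma~\ref{lemma_trades}(a) with $C=\{1,2,3\}$, since $2\cdot188.7-210.9<167$. Both conflict with $Z$ by Lemma~\ref{lemma_trades}(b), so the dimension is at least 3. The co-dimension exceeds 2 by Proposition~\ref{prop_codim}. Hence $v$ is not of the form $u$, $u\wedge u'$ or $u\vee u'$ with weighted $u,u'$, and the formula $(v_1\wedge v_2)\vee v_3$ is shortest possible.
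\end{proof}

Propositions~\ref{prop_seven}--\ref{prop_eight} and Corollary~\ref{cor_boolean} together give the theorem of Section~\ref{sec_intro}.

\section{Concluding remarks}
\noindent
Representation \eqref{eq_eight} depends on very little of the data. For positive populations in decreasing order, its proof needs only that each of $\{1,2\}$, $\{1,5,6\}$ and $\{2,4,5\}$ has less than 35\% of the total. (A game $u^X$ in which nothing would block is omitted.) This condition still holds when the United Kingdom is deleted from Table~\ref{table_pop} and the states are renumbered: the three populations are then about $146.6$, $139.2$ and $150.9$ million, against a threshold of $155.1$ million. So the same formula, with $v_1$ requiring 15 states, gives dimension at most 8 for the remaining 27 members with their 2014 populations. This agrees with the computations for later years in \cite{LMS26}.

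The searches in \cite{KN16,KW21,LMS26} concentrate on blocking coalitions with four or five members, together with $Z$. Proposition~\ref{prop_eight} admits up to eight members and gets by with 2-trades alone. Its margins are thin, however, and we do not know whether the dimension equals 8 throughout the neighborhood of Proposition~\ref{prop_seven}. Finally, Kurz and Napel also remark, without listing a certificate, that the co-dimension of $\vEU$ is at least 2\,000. We have not reproved this remark, and an argument for it that can be checked by hand would be welcome.

\end{document}
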